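# A short proof of the oracle property of smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Mammen, Linton and Nielsen (1999): the local linear smooth backfitting estimator exists, is computed by a geometrically convergent iteration, and has the bias and variance of the centered oracle estimator. As in that paper, the data are independent or strongly mixing, the design density is smooth and positive on a cube, the components are twice continuously differentiable, and the bandwidth is of order $n^{-1/5}$. A comparison with independent covariates shows that the backfitting equations are stable, and variance calculations show that the oracle estimators almost solve them. One of the two original mixing conditions is not needed. We make explicit a variance condition that is necessary and sufficient for the stated normal limit, and we correct a constant in the bias of the fitted sum.

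*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Additive models, backfitting, Gauss–Seidel iteration, local linear smoothing, strong mixing.

## 1. Introduction

Additive models let one estimate a regression function of many variables at the one-dimensional rate. They are usually fitted by backfitting, which Buja, Hastie and Tibshirani (1989) analyzed as a Gauss–Seidel iteration. For the classical algorithm with local polynomials, Opsomer and Ruppert (1997) found a bias that depends on the design. Mammen, Linton and Nielsen (1999), henceforth MLN, removed this defect with the method now called smooth backfitting. Their main result, Theorem 4′, says that the local linear version estimates each component as well as if the others were known.

The proof in MLN shows by compactness that sums of component spaces are closed, and applies a theorem on angles between subspaces to a product of projections. It transfers the resulting bound to the empirical operator, and then follows the noise and the bias separately through a Neumann series. Uniform rates come from exponential inequalities for mixing data.

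The closest later work is Hiabu, Mammen and Meyer (2022), who simplify the local linear theory for independent data through a projection interpretation and an integral equation of the second kind; see also Mammen and Yu (2009). They allow more general designs and obtain a finite sample existence result, but they still use closed sums, compactness and angles. Expansions valid up to the boundary are known for independent data; see Jeon, Lee, Mammen and Park (2022) and Kim and Choi (2026, Proposition 2.1). The time series analysis of Bai et al. (2026) continues to work with the iteration operator of MLN.

In this paper the theorem is derived from three observations.

1. The backfitting equations are the normal equations of a quadratic form whose mean is monotone in the design density. Replacing the density by its minimum makes the coordinates independent, and a lower bound is then immediate. This works at each small bandwidth, boundary included, with no limiting operator, compactness or angles.
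2. The equations are therefore stable, so it suffices to insert the oracle estimators and bound the residual. One Taylor formula does this, and no series expansion is needed.
3. Crude uniform bounds are enough for the residual. They follow from variances and the elementary inequality $\|D\|_\infty^2\le\|D\|_2^2+2\|D\|_2\|D'\|_2$ on $[0,1]$. Exponential inequalities are not used, and condition (B7) of MLN can be dropped.

Several ingredients are borrowed. Stone (1985) used bounds on the design density to control the components of an additive function; we apply this idea to the smoothed criterion. Lemma 4 is the standard descent argument for block coordinate methods, as in Beck and Tetruashvili (2013). Trial solutions appear in condition (A9′) of MLN and in Mammen and Park (2006), and the step from $L_2$ to uniform bounds is in MLN. Lemmas 1 and 6 use the familiar splitting of lags and Bernstein's blocks, as in Masry (1996). Beyond textbook facts, we quote only two classical inequalities for mixing sequences.

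Section 2 defines the estimator, and Section 3 states the main results and compares them with MLN. Section 4 contains complements on Nadaraya–Watson smoothing, high level conditions and kernels with negative values. The Appendix gives the proofs.

## 2. A quadratic form interpretation of smooth backfitting

Let $(Y^i,X^i)$ be a stationary sequence in $\mathbb R\times\mathbb R^d$. Put $I=[0,1]$ and $I_h=[2h,1-2h]$, and suppose that

$$E(Y\mid X=x)=m(x)=m_0+m_1(x_1)+\dots+m_d(x_d),\qquad x\in I^d.\tag{1}$$

Write $\varepsilon=Y-m(X)$. Let $p$ be the density of $X$ given $X\in I^d$, with marginals $p_j$ and $p_{jk}$. We use the norming $\int m_jp_j=0$, which matters only in Theorem 3. With $n_0=nP(X\in I^d)$, define

$$E_n\phi=n_0^{-1}\sum_{i=1}^n\mathbf 1(X^i\in I^d)\,\phi(X^i,Y^i),\qquad E_0\phi=E(E_n\phi)=E(\phi\mid X\in I^d).$$

MLN divide by the number of points in $I^d$ instead of $n_0$. This factor cancels from the estimator.

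For $x,u\in I$ let

$$K_h(x,u)=\frac{K\{(u-x)/h\}}{\int_0^1K\{(u-y)/h\}\,dy},\qquad\text{so that}\quad\int_0^1K_h(x,u)\,dx=1.\tag{2}$$

For local linear smoothing put $z(x,u)=(1,(u-x)/h)^T$ and $e=(1,0)^T$. For Nadaraya–Watson smoothing put $z=e=1$. Let $\kappa=K_hz$ and

$$\begin{aligned}
\hat p_j(x)&=E_nK_h(x,X_j),&\hat M_j(x)&=E_n\kappa(x,X_j)z(x,X_j)^T,\\
\hat r_j(x)&=E_n\kappa(x,X_j)Y,&\hat S_{jk}(x,y)&=E_n\kappa(x,X_j)\kappa(y,X_k)^T,\\
\hat v_j(x)&=E_n\kappa(x,X_j)\varepsilon.
\end{aligned}$$

We also write $\hat S_{jk}$ for the integral operator with this kernel. Let $\mathcal H$ be the space of tuples $f=(f_1,\dots,f_d)$ of square integrable functions on $I$, each of the dimension of $e$, with the Lebesgue inner product. Define a self-adjoint operator on $\mathcal H$ by

$$(\hat Af)_j=\hat M_jf_j+\sum_{k\ne j}\hat S_{jk}f_k.\tag{3}$$

Centering is denoted by $\hat\Gamma_jf_j=f_j-\hat c_j(f_j)e$, where $\hat c_j(f_j)=\int e^Tf_j\,\hat p_j\big/\int\hat p_j$.

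The estimator of MLN, their (44)–(45), consists of $\tilde{\mathbf m}\in\mathcal H$ and constants $\tilde m_{0,j}$ such that

$$(\hat A\tilde{\mathbf m})_j+\tilde m_{0,j}\hat M_je=\hat r_j,\qquad\hat c_j(\tilde{\mathbf m}_j)=0,\qquad j=1,\dots,d.\tag{4}$$

The estimate of $m_j$ is $\tilde m_j=e^T\tilde{\mathbf m}_j$. A cycle of the backfitting algorithm performs, for $j=1,\dots,d$ in turn, the update

$$f_j\leftarrow\hat\Gamma_j\hat M_j^{-1}\Big(\hat r_j-\sum_{k\ne j}\hat S_{jk}f_k\Big).\tag{5}$$

The result of $r$ cycles is denoted by $\tilde{\mathbf m}^{[r]}$.

The norming (2) has two consequences. The first is

$$\langle f,\hat Af\rangle=E_n\int_{I^d}\Big\{\sum_jz(x_j,X_j)^Tf_j(x_j)\Big\}^2\prod_jK_h(x_j,X_j)\,dx.\tag{6}$$

The second is $\hat S_{jk}e=\hat M_je$. Hence $\hat A$ vanishes on the nonrandom space

$$\mathcal N=\Big\{(c_1e,\dots,c_de):\sum_jc_j=0\Big\},$$

and its range lies in $\mathcal N^\perp=\{g:\int e^Tg_j\text{ does not depend on }j\}$. Also $\hat r\in\mathcal N^\perp$, since $\int e^T\hat r_j=E_nY$.

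Integrating the first coordinate of (4) now shows that the $\tilde m_{0,j}$ have a common value $\tilde m_0$, which can be absorbed into one component. So the solutions of (4) are exactly

$$\tilde{\mathbf m}_j=\hat\Gamma_jf_j,\qquad\tilde m_0=\sum_j\hat c_j(f_j),\qquad\text{where }\hat Af=\hat r.\tag{7}$$

They do not change if an element of $\mathcal N$ is added to $f$. We put $\tilde m(x)=\tilde m_0+\sum_j\tilde m_j(x_j)$.

## 3. Estimation with local linear smoothers

ASSUMPTIONS.

**(C1)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $n_0^{1/5}h\to c_h\in(0,\infty)$.

**(C2)** Model (1) holds with twice continuously differentiable $m_j$. The density $p$ is positive and continuously differentiable on $I^d$.

**(C3)** One of the following holds.

- (i) The data are i.i.d. and $E|Y|^\theta<\infty$ for some $\theta>5/2$.
- (ii) $E|Y|^\theta<\infty$ for some $\theta>2$. With $\lambda=1-2/\theta$, the strong mixing coefficients satisfy $\sum_ll^\omega\alpha(l)^\lambda<\infty$ for some $\omega>\lambda$. The conditional densities of $X^1$ given $Y^1$, and of $(X^1,X^{1+l})$ given $(Y^1,Y^{1+l})$, are bounded uniformly in $l\ge1$.

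For a kernel that is a probability density, these follow from the hypotheses of Theorem 4′ of MLN. Any compact support reduces to $[-1,1]$ by rescaling $h$, and in (ii) our $\theta$ is their $\nu$. Their condition (B7) and their Lipschitz condition on $m_j''$ are omitted. Kernels with negative values are covered in Section 4.2.

### 3.1. Existence and stability

The first theorem holds for both choices of $z$.

**THEOREM 1 (Convergence of backfitting).** *Assume* (C1)–(C3). *There are constants $C$ and $\gamma<1$ such that the following hold with probability tending to 1.*

(a) *The system* (4) *has exactly one solution.*

(b) *For all starting values and all $r\ge1$,*
$$\|\tilde{\mathbf m}^{[r]}-\tilde{\mathbf m}\|_2\le C\gamma^r\big(1+\|\tilde{\mathbf m}^{[0]}\|_2\big).$$

(c) *For every $g\in\mathcal N^\perp$, the equation $\hat Af=g$ has a solution with*
$$|f_j(x)|\le C\{|g_j(x)|+\|g\|_2\},\qquad x\in I,\quad j=1,\dots,d.\tag{8}$$

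### 3.2. Asymptotics

The oracle estimator is the local linear fit to the responses $m_j(X_j^i)+\varepsilon^i$, that is,

$$\ddot{\mathbf m}_j(x)=\hat M_j(x)^{-1}E_n\kappa(x,X_j)\{m_j(X_j)+\varepsilon\}.$$

Put $\hat m_j^A=e^T\hat M_j^{-1}\hat v_j$, $\mu_2=\int t^2K(t)\,dt$, $c_K=\int K^2$ and $\sigma_j^2(x)=E_0(\varepsilon^2\mid X_j=x)$. Following MLN, define

$$\begin{aligned}
\nu_{n,j}&=\iint m_j(x)K_h(x,u)p_j(u)\,du\,dx,&\gamma_{n,j}&=\nu_{n,j}+\tfrac12h^2\mu_2\int m_j''p_j,\\
\delta_j&=\tfrac12\mu_2\Big(m_j''-\int m_j''p_j\Big),&v_j&=c_h^{-1}c_K\sigma_j^2/p_j.
\end{aligned}$$

**THEOREM 2 (Oracle property).** *Assume* (C1)–(C3) *and use local linear smoothing.*

(a) *We have $\hat c_j(\ddot{\mathbf m}_j)=\gamma_{n,j}+o_P(h^2)$ and $\tilde m_0=m_0+\sum_j\gamma_{n,j}+o_P(h^2)$. Moreover,*

$$\sup_I|\tilde{\mathbf m}_j-\hat\Gamma_j\ddot{\mathbf m}_j|=o_P(h^2),\tag{9}$$

$$\sup_{I_h}|\tilde m_j-m_j+\nu_{n,j}-h^2\delta_j-\hat m_j^A|=o_P(h^2).\tag{10}$$

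(b) *Let $x\in(0,1)^d$. The convergence*

$$n_0^{2/5}\big(\tilde m_j(x_j)-m_j(x_j)+\nu_{n,j}\big)_{j\le d}\Rightarrow N\big((c_h^2\delta_j(x_j))_{j\le d},\ \operatorname{diag}\{v_j(x_j)\}\big)\tag{11}$$

*holds if and only if, for all $j$ and $k$,*

$$hE_0\{\varepsilon^2K_h(x_j,X_j)K_h(x_k,X_k)\}\to\mathbf 1(j=k)\,c_K\sigma_j^2(x_j)p_j(x_j).\tag{12}$$

*In that case,*

$$n_0^{2/5}\{\tilde m(x)-m(x)\}\Rightarrow N\Big(\tfrac12c_h^2\mu_2\sum_jm_j''(x_j),\ \sum_jv_j(x_j)\Big).\tag{13}$$

This is Theorem 4′ of MLN, with two adjustments that any proof must make.

First, MLN use (12) without stating it. It holds if each $\sigma_j^2$ is continuous at $x_j$ and $\operatorname{var}(Y\mid X=\cdot)$ is bounded on $I^d$, and the boundedness is automatic under (C3)(ii). It can fail at a jump of $\sigma_j^2$. Since (12) is necessary for (11), it costs no generality.

Second, MLN print the mean in (13) as $c_h^2\sum_j\delta_j(x_j)$, which omits a constant. For $d=1$, $\tilde m$ is the ordinary local linear estimator, whose bias is the one in (13).

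Their theorem also records that their high level conditions are satisfied. We do not need those conditions, but we verify them in a remark after the proof.

## 4. Complements

Nothing in this section is used to prove Theorems 1 and 2.

### 4.1. Estimation with Nadaraya–Watson smoothers

Let

$$\beta(x)=\mu_2\sum_j\{m_j'(x_j)\,\partial_j\log p(x)+\tfrac12m_j''(x_j)\}.$$

Let $\beta_0+\sum_j\beta_j(x_j)$, with $\int\beta_jp_j=0$, be its $L_2(p)$ projection onto the additive functions. The projection exists because these functions form a closed subspace in the equivalent Lebesgue norm. Put $\bar\beta_j=\mu_2\int(m_j'p_j'+\frac12m_j''p_j)$, so that $\sum_j\bar\beta_j=\beta_0$.

**THEOREM 3.** *Assume* (C1)–(C3) *and use Nadaraya–Watson smoothing. Then $\tilde m_0=m_0+o_P(h^2)$ and*

$$\sup_{I_h}|\tilde m_j-m_j-h^2(\beta_j+\bar\beta_j)-\hat m_j^A|=o_P(h^2).$$

*If* (12) *holds at $x\in(0,1)^d$, the variables $n_0^{2/5}\{\tilde m_j(x_j)-m_j(x_j)\}$ converge jointly to independent normal variables with means $c_h^2\{\beta_j(x_j)+\bar\beta_j\}$ and variances $v_j(x_j)$.*

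These are the expansion and the limit in Theorem 4 of MLN, with the constant $\bar\beta_j$ restored. The case $d=1$ again shows that the constant is needed, since $\tilde m_1$ is then the Nadaraya–Watson estimator minus the sample mean.

### 4.2. High level conditions

Now let $p$ be any density on $\mathbb R^d$ and let $X\sim p$. Let $(1,Z_1,\dots,Z_d)$ be independent of $X$, with a positive definite second moment matrix $W$. Put $z_j=(1,Z_j)^T$, or $z_j=1$ in the Nadaraya–Watson case. Use the norm $\|f\|^2=\sum_jE\{z_j^Tf_j(X_j)\}^2$, and define for $j\neq k$

$$P_{jk}f_k(x)=(Ez_jz_j^T)^{-1}E(z_jz_k^T)\,E\{f_k(X_k)\mid X_j=x\},\qquad\Gamma_jf_j=f_j-e\,E\{e^Tf_j(X_j)\}.$$

**THEOREM 4.** *Suppose that $\iint p_{jk}^2/(p_jp_k)<\infty$ for $j\ne k$, and that $\sum_jg_j(X_j)=0$ a.s. with $g_j\in L_2(p_j)$ only if every $g_j$ is constant. Let random operators $\hat P_{jk}$ and $\hat\Gamma_j$ converge in probability to $P_{jk}$ and $\Gamma_j$ in operator norm. Then there are $C$ and $\gamma<1$ such that, with probability tending to 1, for every $g$ the system*

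$$f_j=\hat\Gamma_j\Big(g_j-\sum_{k\ne j}\hat P_{jk}f_k\Big),\qquad j=1,\dots,d,\tag{14}$$

*has a unique solution. It satisfies $\|f\|\le C\|g\|$, and the cyclic iterates satisfy $\|f^{[r]}-f\|\le C\gamma^r(\|g\|+\|f^{[0]}\|)$.*

Conditions (A2) and (A2′) of MLN give the operator convergence by the Cauchy–Schwarz inequality, and (A3) and (A3′) bound $\|g\|$. We thus recover their Theorems 1 and 1′, with an identifiability condition added. That condition cannot be dropped. If $\hat p=p$ is uniform on $[0,1]^2\cup[1,2]^2$, then $f_1=-f_2=\mathbf 1_{[0,1]}-\frac12$ solves the homogeneous system.

Condition (B1) of MLN does not specify the sign of $K$. If $K$ takes negative values, one has to exclude degeneracy of the one-dimensional smoothers at the boundary. Put

$$J(x)=\int_0^1\kappa(x,u)z(x,u)^T\,du.$$

**COROLLARY.** *Theorems 1–3 remain true if $K$, with $\int K=1$, takes negative values, provided that $h/\int_0^1K\{(u-y)/h\}\,dy$ and $J(x)^{-1}$ are uniformly bounded for small $h$.*

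## APPENDIX

We prove six lemmas and then the theorems. Conditions (C1)–(C3) are in force, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$. Note that $n^{-1/2}\asymp h^{5/2}$.

The denominator in (2) lies between $h/2$ and $h$ and does not involve $x$. So for each integer $s\ge0$, the function $hK_h(x,u)\{(u-x)/h\}^s$ is bounded, is $C/h$-Lipschitz in $x$, and vanishes for $|u-x|>h$. In particular, $\int|\kappa|\,du$ and $\int|\kappa|\,dx$ are bounded. If $x\in I_h$ or $u\in I_h$, then $K_h(x,u)=h^{-1}K\{(u-x)/h\}$.

**LEMMA 1 (Covariances).** *Let $\xi^i=\xi(X^i,Y^i)$ with $|\xi(u,y)|\le(1+|y|)\mathbf 1(u\in B)$, where $B\subset I^d$ has volume at most $b\le1$. Then, for a constant $\tau>0$,*
$$\sum_{l\ge1}|\operatorname{cov}(\xi^1,\xi^{1+l})|\le Cb^{1+\tau}.$$

PROOF. Only case (ii) needs an argument. Conditioning on the responses gives $E|\xi^1|+E|\xi^1|^\theta\le Cb$ and $E|\xi^1\xi^{1+l}|\le Cb^2$. So each covariance is at most $Cb^2$ in absolute value. Davydov's inequality [Hall and Heyde (1980), Corollary A.2] gives the second bound

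$$|\operatorname{cov}(\xi^1,\xi^{1+l})|\le8\alpha(l)^\lambda(E|\xi^1|^\theta)^{2/\theta}\le C\alpha(l)^\lambda b^{1-\lambda}.$$

Choose $s\in(\lambda/\omega,1)$. Use the first bound for $l\le b^{-s}$ and the second for larger $l$. The sum is then at most $C(b^{2-s}+b^{1-\lambda+\omega s})$. □

**LEMMA 2 (Suprema).** *Let $0<t\le1$, and let $\eta=1$ or $\eta=\varepsilon$. Suppose that a nonrandom function $\phi(x,u)$ on $I\times I^d$ is bounded by 1, is $1/t$-Lipschitz in $x$, and vanishes for $|u_j-x|>t$. Then $D(x)=(E_n-E_0)\,\eta\,\phi(x,X)$ satisfies*
$$E\|D\|_2^2\le Ct/n,\qquad E\|D\|_\infty^2\le C/n.$$

PROOF. By Lemma 1,
$$ED(x)^2\le Cn^{-1}\big[E_0\{\eta^2\mathbf 1(|X_j-x|\le t)\}+t\big].$$
Integration over $x$ gives the first claim. The same argument applied to $t\,\partial_x\phi$, which exists almost everywhere, gives $E\|D'\|_2^2\le C/(nt)$. Finally,
$$\|D\|_\infty^2\le\|D\|_2^2+2\int|DD'|\le2t^{-1}\|D\|_2^2+t\|D'\|_2^2.\qquad\square$$

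Let $M_j$, $S_{jk}$ and $A$ be the expectations of $\hat M_j$, $\hat S_{jk}$ and $\hat A$. The functions $M_j$ and $S_{jk}$ are uniformly bounded. Lemma 2 with $t=h$ gives

$$\begin{gathered}
\|\hat M_j-M_j\|_\infty+\|\hat v_j\|_\infty=O_P(h^{3/2}),\qquad\|\hat v_j\|_2=O_P(h^2),\\
\sup_x\|(\hat S_{jk}-S_{jk})(x,\cdot)\|_2=O_P(h^{1/2}).
\end{gathered}\tag{15}$$

For the last bound, apply the lemma to the entries of $h^2\kappa(x,u_j)\kappa(y,u_k)^T$ with $y$ fixed, and integrate over $y$. The lemma also applies to $h|\kappa|$. It follows that $\|\hat A-A\|=o_P(1)$ and that, with probability tending to 1,

$$\|\hat A\|\le C,\qquad\sup_xE_n|\kappa(x,X_j)|\le C,\qquad\|\hat S_{jk}f_k\|_\infty\le C\|f_k\|_2\ \text{ for all }f_k.\tag{16}$$

**LEMMA 3 (Comparison with independent covariates).** *We have $M_j(x)\ge c$ on $I$, and $\langle f,Af\rangle\ge c\|f\|_2^2$ for $f\in\mathcal N^\perp$. With probability tending to 1, the same holds for $\hat M_j$ and $\hat A$.*

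PROOF. Let $p_*=\min p>0$. One of the intervals $[x,x+h]$ and $[x-h,x]$ lies in $I$. Hence, for one choice of sign,
$$J(x)=\int_0^1K_h(x,u)\,zz^T\,du\ge\int_0^1K(t)(1,\pm t)^T(1,\pm t)\,dt\ge c.$$
For $z=1$ read the upper left entry. Thus $M_j\ge p_*J\ge p_*c$.

Let $(T_j,U_j)$, $j=1,\dots,d$, be independent pairs with density $K_h$ on $I^2$, and put $V_j=z(T_j,U_j)^Tf_j(T_j)$. Adding an element of $\mathcal N$ to $f\in\mathcal N^\perp$ leaves $\langle f,Af\rangle$ unchanged and does not decrease $\|f\|_2$. We may therefore arrange that the $V_j$ have equal means, so that $EV_jV_k\ge0$. Take expectations in (6) and replace $p$ by $p_*$:

$$\langle f,Af\rangle\ge p_*E\Big(\sum_jV_j\Big)^2\ge p_*\sum_jEV_j^2=p_*\sum_j\int f_j^TJf_j\ge p_*c\|f\|_2^2.$$

The empirical statements follow from (15). □

**LEMMA 4 (Gauss–Seidel iteration).** *Let $B=(B_{jk})$ be self-adjoint on a product of $d$ Hilbert spaces, with $\|B\|\le C$, $B_{jj}\ge c$, and $B\ge c$ on $(\ker B)^\perp$. Let $T$ be one cycle of the updates $f_j\leftarrow-B_{jj}^{-1}\sum_{k\ne j}B_{jk}f_k$. Then*
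$$\operatorname{dist}(T^rf,\ker B)\le(C/c)^{1/2}\gamma^r\|f\|,$$
*where $\gamma<1$ depends only on $c$, $C$ and $d$.*

PROOF. Put $Q(f)=\langle f,Bf\rangle$ and $g=f-Tf$. Step $j$ minimizes $Q$ over the $j$th block and lowers it by $\langle g_j,B_{jj}g_j\rangle$. Hence $Q(f)-Q(Tf)\ge c\|g\|^2$.

The $j$th equation of $Bf=0$ holds just after step $j$, so $(BTf)_j=-\sum_{k>j}B_{jk}g_k$. Since $cB\le B^2$,
$$cQ(Tf)\le\|BTf\|^2\le dC^2\|g\|^2\le dC^2c^{-1}\{Q(f)-Q(Tf)\}.$$
Thus $Q(Tf)\le\gamma^2Q(f)$ with $\gamma^2=dC^2/(dC^2+c^2)$. Iterate, and use $c\operatorname{dist}(f,\ker B)^2\le Q(f)\le C\|f\|^2$. □

**LEMMA 5 (Behavior of the noise).** *Let $w_k=M_k^{-1}\hat v_k$. Then $\|\hat M_k^{-1}\hat v_k-w_k\|_\infty=O_P(h^3)$ and, for $j\ne k$,*
$$\|\hat S_{jk}w_k\|_\infty=O_P(n^{-1/2}),\qquad\hat c_k(w_k)=O_P(n^{-1/2}).$$

PROOF. The first claim follows from (15) and the boundedness of $M_k^{-1}$ and $\hat M_k^{-1}$. By (15) and the Cauchy–Schwarz inequality, $\|(\hat S_{jk}-S_{jk})w_k\|_\infty=O_P(h^{5/2})$. Next,
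$$S_{jk}w_k(x)=\int\kappa(x,u)\,E_n\{\varepsilon\psi(u,X_k)\}\,du,$$
where
$$\psi(u,s)=\iint p_{jk}(u,v)\,\kappa(y,v)^TM_k(y)^{-1}\kappa(y,s)\,dv\,dy.$$
Like $p_{jk}$, the function $\psi$ is bounded and Lipschitz in $u$, uniformly in $n$. Lemma 2 with $t=1$ gives $\|S_{jk}w_k\|_\infty=O_P(n^{-1/2})$.

Finally, $\int e^Tw_k\hat p_k=\int e^Tw_k\,E\hat p_k+O_P(h^3)$ by (15). The last integral has the form $E_n\varepsilon\phi(X_k)$ with $\phi$ bounded and nonrandom, so it is $O_P(n^{-1/2})$. Likewise $\int\hat p_k=E_n1=1+O_P(n^{-1/2})$. □

The last lemma is a central limit theorem for ordinary kernel sums. It is used only for the normal limits.

**LEMMA 6.** *Let $\xi^i=\varepsilon^i\phi_n(X^i)$, where the $\phi_n$ are uniformly bounded and vanish outside subsets of $I^d$ of volume $O(h)$. Put $G_n=(nh)^{-1/2}\sum_{i\le n}\xi^i$ and $s_n^2=h^{-1}E(\xi^1)^2$. Then $E\exp(\mathrm iG_n)-\exp(-s_n^2/2)\to0$.*

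PROOF. Let $V_r$ be independent centered variables and let $2<q\le3$. Expanding the characteristic functions of $V_r$ and of a normal variable with the same variance gives Lyapunov's bound

$$\Big|E\exp\Big(\mathrm i\sum V_r\Big)-\exp\Big(-\tfrac12\sum EV_r^2\Big)\Big|\le C\sum E|V_r|^q.\tag{17}$$

In case (i), take $q=\min(\theta,3)>5/2$. The right side is $O\{n(nh)^{-q/2}\}=o(1)$.

In case (ii), $s_n$ is bounded and $E|\xi^1|^\theta\le Ch$. Let $\zeta^i$ be $\xi^i\mathbf 1(|\xi^i|\le\log n)$ minus its mean, so that $E(\xi^i-\zeta^i)^2=o(h)$. Cover all but $o(n)$ indices by $k_n=O(n^{5/8})$ blocks of length $\lfloor n^{3/8}\rfloor$, separated by gaps of length $l_n=\lfloor n^{1/3}\rfloor$. Let $V_r$ be the sum of $(nh)^{-1/2}\zeta^i$ over block $r$. By Lemma 1,
$$E\Big(G_n-\sum V_r\Big)^2\to0,\qquad\sum EV_r^2=s_n^2+o(1).$$

The inequality of Volkonskii and Rozanov (1959) states that
$$\Big|E\prod\exp(\mathrm iV_r)-\prod E\exp(\mathrm iV_r)\Big|\le16k_n\alpha(l_n).$$
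Since $\alpha$ is monotone, (C3) gives $\alpha(l)=O(l^{-(\omega+1)/\lambda})=O(l^{-2})$. So this bound is $O(n^{5/8-2/3})$, and the $V_r$ may be treated as independent. As $|V_r|\le Cn^{3/8-2/5}\log n\to0$, (17) with $q=3$ completes the proof. □

**PROOF OF THEOREM 1.** Work on the event where (16) and Lemma 3 hold and $\|\hat v\|_2\le1$. There $\|\hat r\|_2\le C$ and $\ker\hat A=\mathcal N$, and $\hat A$ is invertible on $\mathcal N^\perp$ with inverse bounded by $1/c$. With (7) this proves (a).

For (c), take the solution with $\|f\|_2\le\|g\|_2/c$, write $f_j=\hat M_j^{-1}(g_j-\sum_{k\ne j}\hat S_{jk}f_k)$, and use (16).

For (b), recall that $\hat S_{jk}e=\hat M_je$. Omitting the centering in (5) therefore changes each component of each iterate only by a constant multiple of $e$. Let $f\in\mathcal N^\perp$ solve $\hat Af=\hat r$, and let $T$ be as in Lemma 4 with $B=\hat A$. Then
$$\tilde{\mathbf m}^{[r]}-\tilde{\mathbf m}=\hat\Gamma\,T^r(\tilde{\mathbf m}^{[0]}-f).$$
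The componentwise centering $\hat\Gamma$ is bounded and vanishes on $\mathcal N$, so Lemma 4 gives (b). □

**PROOF OF THEOREM 2.** A constant added to $Y$ only shifts $\tilde m_0$, so let $m_0=0$. Call a function *negligible* if it is $O_P(h^2)$ uniformly on $I$ and $o_P(h^2)$ uniformly on $I_h$. Its $L_2$ norm is then $o_P(h^2)$.

Put $a_j=(m_j+\frac12h^2\mu_2m_j'',\ hm_j')^T$. Uniformly for $|u-x|\le h$,

$$\Delta_j(x,u):=m_j(u)-z(x,u)^Ta_j(x)=\tfrac12h^2m_j''(x)\Big\{\Big(\frac{u-x}h\Big)^2-\mu_2\Big\}+o(h^2).\tag{18}$$

We average (18) once over $u$ and once over $x$, using $\int K(t)(t^2-\mu_2)(1,t)\,dt=0$.

*Step 1: the oracle.* By definition,
$$\hat M_j(\ddot{\mathbf m}_j-a_j)(x)=\hat v_j(x)+E_n\kappa(x,X_j)\Delta_j(x,X_j).$$
By Lemma 2, $E_n\kappa(x,X_j)\{(X_j-x)^2/h^2-\mu_2\}$ is uniformly within $O_P(h^{3/2})$ of its mean. That mean is $O(1)$ on $I$ and $O(h)$ on $I_h$. By (16) and (18), the last term in the display is therefore negligible. Lemma 5 now gives

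$$\ddot{\mathbf m}_j=a_j+w_j+R_j,\qquad R_j\text{ negligible}.\tag{19}$$

*Step 2: the residual.* By (18) and the continuity of $m_k''$, the nonrandom function $\bar\Delta_k(u)=\int K_h(y,u)\Delta_k(y,u)\,dy$ is negligible. By (2) and (19),

$$\begin{aligned}
(\hat r-\hat A\ddot{\mathbf m})_j(x)&=\sum_{k\ne j}\big\{E_n\kappa(x,X_j)m_k(X_k)-\hat S_{jk}\ddot{\mathbf m}_k(x)\big\}\\
&=\sum_{k\ne j}\big\{E_n\kappa(x,X_j)\bar\Delta_k(X_k)-\hat S_{jk}w_k(x)-\hat S_{jk}R_k(x)\big\}.
\end{aligned}$$

All three terms are $o_P(h^2)$ uniformly on $I$. The first has mean at most $C\|\bar\Delta_k\|_2=o(h^2)$ because $p_{jk}$ is bounded, and it is within $O_P(h^{7/2})$ of its mean by Lemma 2. The second is covered by Lemma 5, and the third by (16).

The residual lies in $\mathcal N^\perp$. By (8), the equation $\hat Af=\hat r$ has a solution with $f_j=\ddot{\mathbf m}_j+o_P(h^2)$ uniformly on $I$. With (7) this proves (9).

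*Step 3: centering.* By (19) and Lemmas 2 and 5,
$$\hat c_j(\ddot{\mathbf m}_j)=\int e^Ta_j\,E\hat p_j+o_P(h^2)=\gamma_{n,j}+o_P(h^2).$$
The formula for $\tilde m_0$ and the expansion (10) now follow from (7), (19) and Lemma 5.

*Step 4: the normal limit.* In (10) we may replace $\hat m_j^A$ by $e^Tw_j$. On $I_h$ we have $M_j=p_j\operatorname{diag}(1,\mu_2)+O(h)$. Hence $e^Tw_j(x_j)=E_n\varepsilon L_j(X_j)$, with nonrandom weights
$$L_j(u)=K_h(x_j,u)\{1/p_j(x_j)+O(h)\}.$$
Apply Lemma 6 to linear combinations. The characteristic function of $n_0^{2/5}(e^Tw_j(x_j))_{j\le d}$ at $t$ is $\exp(-t^T\Sigma_nt/2)+o(1)$, where
$$(\Sigma_n)_{jk}=n_0^{-1/5}E_0\{\varepsilon^2L_j(X_j)L_k(X_k)\}.$$
So (11) holds if and only if $\Sigma_n\to\operatorname{diag}\{v_j(x_j)\}$. This is equivalent to (12), because either condition bounds the diagonal entries, and the $O(h)$ terms then vanish in the limit by the Cauchy–Schwarz inequality. Adding the components and $\tilde m_0$ gives (13). □

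This completes the proof of the main result.

REMARK (The conditions of MLN). Their (A1′) is immediate from (C2). The functions $M_j$, $M_j^{-1}$ and $S_{jk}$ are bounded. Also $M_j\to p_j\operatorname{diag}(1,\mu_2)$ uniformly on $I_h$, and $S_{jk}\to p_{jk}ee^T$ uniformly on $I_h^2$. With (15) and (16), this gives (A2′)–(A5′) and (A8′). Lemma 5 and (16) give (A6′). The remainder in (A9′) is $\hat M_j^{-1}$ times

$$(\hat r-\hat v-\hat Aa)_j(x)=E_n\kappa(x,X_j)\Big\{\Delta_j(x,X_j)+\sum_{k\ne j}\bar\Delta_k(X_k)\Big\},\tag{20}$$

which is negligible by Steps 1 and 2. The constant $\gamma_{n,j}$ was found in Step 3. Finally, their expansion (53) differs from (10) only by the intercept fitted to the responses $\varepsilon^i$. The proof above, with every $m_j$ replaced by 0, shows that this intercept is $o_P(h^2)$.

**PROOF OF THEOREM 3.** Again let $m_0=0$. This time put
$$a_j=m_j+m_j'd_h,\qquad d_h(x)=\int K_h(x,u)(u-x)\,du\Big/\int K_h(x,u)\,du.$$
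Then $d_h=O(h)$ on $I$ and $d_h=0$ on $I_h$. With $\Delta_j(x,u)=m_j(u)-a_j(x)$ and $\bar\Delta_j$ defined as before, (20) still holds.

Apply Lemma 2 to $K_h(x,u_j)\{m_j(u_j)-m_j(x)\}$, to $hK_h(x,u_j)$ and to $K_h(x,u_j)\bar\Delta_k(u_k)$. This shows that (20) is uniformly within $O_P(n^{-1/2})$ of its mean.

To compute the mean, put $B_kq=\mu_2(m_k'q'+\frac12m_k''q)$. Since $\int K_h(y,u)\{u-y-d_h(y)\}\,du=0$, Taylor's formula shows that
$$\int K_h(y,u)\Delta_k(y,u)q(u)\,du-h^2B_kq(y)$$
is negligible, uniformly over $q=p_k$ and $q=p_{jk}(s,\cdot)$, $s\in I$. So, up to a negligible term, (20) is $h^2$ times

$$\begin{aligned}
B_jp_j(x)+\sum_{k\ne j}\int B_k[p_{jk}(x,\cdot)](y)\,dy&=p_j(x)\,E_0\{\beta(X)\mid X_j=x\}\\
&=p_j(x)\{\beta_0+\beta_j(x)\}+\sum_{k\ne j}\int p_{jk}(x,y)\beta_k(y)\,dy.
\end{aligned}$$

The second equality is the normal equation of the projection, and it shows that $\beta_j$ is continuous. Put $\beta^*=(\beta_0+\beta_1,\beta_2,\dots,\beta_d)$. By (15), $h^2$ times the last line differs negligibly from $h^2(\hat A\beta^*)_j$. By Lemma 5, $\hat v-\hat Aw$ is negligible too.

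Hence $\hat r-\hat A(a+h^2\beta^*+w)$ is negligible. By (8), some solution of $\hat Af=\hat r$ differs negligibly from $a+h^2\beta^*+w$. Integrating the Taylor formula with $q=p_j$ gives $\int a_j\,E\hat p_j=-h^2\bar\beta_j+o(h^2)$. Now conclude as in Steps 3 and 4. □

**PROOF OF THEOREM 4.** Let $B$ have identity diagonal blocks and off-diagonal blocks $P_{jk}$. It is self-adjoint, and
$$\langle f,Bf\rangle=E\Big\{\sum_jz_j^Tf_j(X_j)\Big\}^2.$$
Positive definiteness of $W$ and the identifiability condition give $\ker B=\mathcal N$. The $P_{jk}$ are Hilbert–Schmidt, so the spectral theorem for compact operators gives $B\ge c$ on $\mathcal N^\perp$.

Let $U$ be one cycle of (14) with $g=0$ and without hats. Since $P_{jk}e=e$, we have $U^r=\Gamma T^r$, as in the proof of Theorem 1. By Lemma 4, $\|U^s\|<1/2$ for some fixed $s$.

A cycle of (14) is an affine map $f\mapsto\hat Uf+\hat Vg$ whose fixed points are exactly the solutions. The blocks of $\hat U$ and $\hat V$ are polynomials in the $\hat\Gamma_j$ and $\hat P_{jk}$. So, with probability tending to 1, $\|\hat U\|+\|\hat V\|\le C$ and $\|\hat U^s\|<1/2$. The contraction principle gives all the claims. □

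**PROOF OF THE COROLLARY.** The bounds on $K_h$ at the start of the Appendix now hold by assumption. Apart from these, the sign of $K$ entered only through Lemma 3, which served to bound $M_j^{-1}$ and $\hat M_j^{-1}$ and to prove Theorem 1. The inverses are still bounded, by $M_j=p_jJ+O(h)$ and (15).

As in the remark, the kernel of $\hat P_{jk}=\hat M_j^{-1}\hat S_{jk}$ converges in probability in $L_2(I^2)$ to $ee^Tp_{jk}/p_j$, and $\hat p_j\to p_j$ in $L_2(I)$. So Theorem 4 applies with $W$ the identity matrix, and gives parts (a) and (b) of Theorem 1.

For $g\in\mathcal N^\perp$, Theorem 4 also solves (4) with $g$ in place of $\hat r$. Absorbing the intercept gives a solution of $\hat Af=g$ with $\|f\|_2\le C\|g\|_2$. Part (c), and with it Theorems 2 and 3, follows as before. □

## REFERENCES

BAI, L., ZIMMERMANN, M., ARSOVA, A., DETTE, H. and ZIEL, F. (2026). Comparing effects in additive models with applications to electricity prices. arXiv:2612.41048.

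BECK, A. and TETRUASHVILI, L. (2013). On the convergence of block coordinate descent type methods. *SIAM J. Optim.* **23** 2037–2060.

BUJA, A., HASTIE, T. and TIBSHIRANI, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–510.

HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

HIABU, M., MAMMEN, E. and MEYER, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

JEON, J. M., LEE, Y. K., MAMMEN, E. and PARK, B. U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli* **28** 2034–2066.

KIM, D. and CHOI, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

MAMMEN, E., LINTON, O. and NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

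MAMMEN, E. and PARK, B. U. (2006). A simple smooth backfitting method for additive models. *Ann. Statist.* **34** 2252–2271.

MAMMEN, E. and YU, K. (2009). Nonparametric estimation of noisy integral equations of the second kind. *J. Korean Statist. Soc.* **38** 99–110.

MASRY, E. (1996). Multivariate regression estimation: local polynomial fitting for time series. *Stochastic Process. Appl.* **65** 81–101.

OPSOMER, J. D. and RUPPERT, D. (1997). Fitting a bivariate additive model by local polynomial regression. *Ann. Statist.* **25** 186–211.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

VOLKONSKII, V. A. and ROZANOV, YU. A. (1959). Some limit theorems for random functions. I. *Theory Probab. Appl.* **4** 178–197.
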